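\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A-\arabic{assumption})}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\Was}{\mathcal W}
\newcommand{\Pc}{\mathcal P_c}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{\mathsf d}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[A sharp dissipativity threshold for free SDEs]{A sharp dissipativity threshold and chaotic distributions for free stochastic differential equations}
\author{Claude}
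\date{Autonomous unpublished manuscript}

\begin{abstract}
How much noise can a dissipative drift tolerate before the distribution of a free stochastic differential equation stops converging? We consider one bounded self-adjoint variable and coefficients given by functional calculus. The drift satisfies $\alpha'\le-\lambda$, and the diffusion kernel is $\Lambda$-Lipschitz in each variable. If $\Lambda^2<\lambda$, we prove that all solutions converge in distribution to the same limit, at the optimal exponential rate $\lambda-\Lambda^2$. Arbitrarily close to this threshold, on the other side, every polynomial dynamical system occurs. Given $\varepsilon>0$ and a polynomial vector field on a ball, we construct an equation with drift $-U$ and a smooth, uniformly positive kernel with $\Lambda\le1+\varepsilon$, together with a family of distributions on which it reproduces the given flow exactly, up to a constant time change. The family is locally attracting if the field points strictly inward on the boundary. In particular, the distribution can be periodic or follow the Lorenz attractor.
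\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free stochastic differential equations}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and let $\{W_t\}_{t\ge0}$ be a free Brownian motion in $\A$. We study the free stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
{\rm d}U_t=\alpha(U_t)\dd t+\sum_{i=1}^l\beta^i(U_t)\dd W_t\,\gamma^i(U_t).
\end{equation}
Throughout, $U_0\in\A$ is self-adjoint and free from $W$, and $\alpha,\beta^i,\gamma^i:\R\to\R$ are locally Lipschitz functions acting by functional calculus. The \emph{diffusion kernel}
\[
\sigma(x,y)=\sum_{i=1}^l\beta^i(x)\gamma^i(y)
\]
is assumed symmetric, which keeps the solution self-adjoint. We measure the drift and the noise by two constants.

\begin{assumption}\label{A1}
There is $\lambda\in\R$ such that $\alpha(x)-\alpha(x')\le-\lambda(x-x')$ for all $x\ge x'$.
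\end{assumption}

\begin{assumption}\label{A2}
There is $\Lambda\ge0$ such that $|\sigma(x,y)-\sigma(x',y)|\le\Lambda|x-x'|$ for all $x,x',y$.
\end{assumption}

Under these assumptions \eqref{eq:SDE} has a unique global solution (see Section~\ref{sec:pre}). Its distribution $\mu_t$ belongs to the set $\Pc$ of compactly supported probability measures on $\R$ and is determined by $\mu_0$. It satisfies the free Fokker--Planck equation
\begin{equation}\label{eq:FP}
\frac{\rm d}{{\rm d}t}\int f\dd\mu_t=\int\alpha f'\dd\mu_t+\frac12\iint\sigma(x,y)^2D_f(x,y)\,\mu_t({\rm d}x)\mu_t({\rm d}y)
\end{equation}
for $f\in C^2(\R)$. Here $D_f(x,y)=(f'(x)-f'(y))/(x-y)$ and $D_f(x,x)=f''(x)$. We call $\mu_0\in\Pc$ \emph{stationary} if $\mu_t=\mu_0$ for all $t$.

For constant $\sigma$, equation \eqref{eq:SDE} is the free diffusion of Biane and Speicher \cite{BS01}, and \eqref{eq:FP} is a gradient flow of relative free entropy. Convergence to equilibrium was proved for convex potentials by Guionnet and Shlyakhtenko \cite{GS} and by Li, Li and Xie \cite{LLX}, and for a family of double wells by Donati-Martin, Groux and Ma\"ida \cite{DGM}. Bertucci, Debbah, Lasry and Lions \cite{BDLL} developed comparison principles for the Dyson flow and for more general kernels. Das \cite{Das} showed that a state-dependent noise cannot in general be removed by a change of variable, and that the resulting flow is in general not a gradient flow of a pair interaction energy.

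For the general equation \eqref{eq:SDE}, the closest result is due to Wei and Yin \cite[Section 1.3]{WY}. Suppose that the solutions are bounded in norm uniformly in time. Let $L_f$ and $K_f$ be a Lipschitz constant and a bound for a coefficient $f$ on the corresponding ball. They prove convergence to a unique stationary distribution when
\begin{equation}\label{eq:WY}
\lambda>\frac12\Big(\sum_{i=1}^l\big(L_{\beta^i}K_{\gamma^i}+L_{\gamma^i}K_{\beta^i}\big)\Big)^2 .
\end{equation}

A classical SDE in one variable needs no such condition. Under \ref{A1}, two solutions driven by the same Brownian motion satisfy $\mathbb E|x_t-y_t|\le e^{-\lambda t}\,\mathbb E|x_0-y_0|$ for every Lipschitz diffusion coefficient, however large. One may therefore suspect that the right-hand side of \eqref{eq:WY} is only the price of working in $L^2$. This leads to our question:
\begin{quote}
\emph{Can free noise prevent a strictly dissipative equation in one variable from converging in distribution? If so, how much noise does it take, and what can the distribution do instead?}
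\end{quote}
We show that it can, that the threshold is $\Lambda^2=\lambda$, and that just beyond the threshold the distribution can follow any polynomial ordinary differential equation.

\subsection{Convergence below the threshold}

Let $\Was_p$, $1\le p\le\infty$, denote the Wasserstein distances on $\Pc$. The metric adapted to \eqref{eq:SDE} turns out to be
\[
\dist(\mu,\nu)=\frac12\Big(\Was_1(\mu,\nu)+\Big|\int x\dd\mu-\int x\dd\nu\Big|\Big),
\]
which satisfies $\frac12\Was_1\le\dist\le\Was_1$.

\begin{theorem}\label{thm:conv}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[\rm(i)]
\item The distributions $\mu_t,\nu_t$ of any two solutions satisfy
\[
\dist(\mu_t,\nu_t)\le e^{-(\lambda-\Lambda^2)t}\,\dist(\mu_0,\nu_0),\qquad t\ge0.
\]
\item If $\Lambda^2<\lambda$, there is a unique stationary distribution $\mu_\infty\in\Pc$. Every solution satisfies $\sup_{t\ge0}\|U_t\|<\infty$ and
\[
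\Was_1(\mu_t,\mu_\infty)\le2e^{-(\lambda-\Lambda^2)t}\,\Was_1(\mu_0,\mu_\infty).
\]
In particular $\mu_t\to\mu_\infty$ exponentially fast in $\Was_p$ for each $p<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
For solutions whose spectra remain in a compact interval, the assumptions are needed only on that interval. Indeed, one can continue $\beta^i,\gamma^i$ by constants and $\alpha$ with slope $-\lambda$. Since $\sigma$ is symmetric, one may take $2\Lambda=\sum_i(L_{\beta^i}K_{\gamma^i}+L_{\gamma^i}K_{\beta^i})$. Thus, for coefficients given by functional calculus, the factor $\frac12$ in \eqref{eq:WY} can be replaced by $\frac14$. The rate $\lambda-\Lambda^2$ cannot be improved; see Section~\ref{sec:ex}.
\end{remark}

The proof in \cite{WY} follows one coupling of two solutions for all time. We instead couple them afresh at each instant, starting from commuting and similarly ordered operators. Lidskii's inequality then converts the free It\^o formula into an $L^1$ estimate for the quantile functions.

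\subsection{Arbitrary dynamics above the threshold}

For the second result we take the Ornstein--Uhlenbeck drift $\alpha(x)=-x$, so that Theorem~\ref{thm:conv} gives convergence whenever $\Lambda<1$.

\begin{theorem}\label{thm:univ}
Let $F:\R^d\to\R^d$ be a polynomial vector field, $B\subset\R^d$ a closed ball, and $\varepsilon\in(0,1)$. There exist
\begin{itemize}
\item finitely many smooth functions $\beta^i,\gamma^i$, constant near $\pm\infty$, whose kernel $\sigma$ is symmetric, has $\inf\sigma>0$, and satisfies \ref{A2} with $\Lambda=1+\varepsilon$,
\item a bi-Lipschitz embedding $z\mapsto\nu_z$ of $B$ into $(\Pc,\Was_\infty)$, and a number $\theta>0$,
\end{itemize}
such that the distributions of the solutions of
\begin{equation}\label{eq:OU}
{\rm d}U_t=-U_t\dd t+\sum_{i=1}^l\beta^i(U_t)\dd W_t\,\gamma^i(U_t)
\end{equation}
have the following properties.
\begin{enumerate}[\rm(i)]
\item If $z:[0,T]\to B$ solves $\dot z=F(z)$ and $\mu_0=\nu_{z(0)}$, then $\mu_t=\nu_{z(\theta t)}$ for $0\le t\le T/\theta$.
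\item Suppose that $F$ points strictly inward on $\partial B$, and let $z_0$ be an interior point of $B$. There are $\delta_0,C,\lambda_0>0$ such that, whenever $\delta:=\Was_\infty(\mu_0,\nu_{z_0})\le\delta_0$, some solution $z:[0,\infty)\to B$ of $\dot z=F(z)$ satisfies
\[
\Was_\infty(\mu_t,\nu_{z(\theta t)})\le C\delta e^{-\lambda_0t},\qquad t\ge0.
\]
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:OU} can have several attracting stationary distributions, an attracting periodic orbit of distributions, or a Lorenz attractor (Section~\ref{sec:ex}). This happens although the noise is smooth and nondegenerate and every solution is bounded in norm, by \eqref{eq:bounded} below. Part (ii) covers all sufficiently small operator-norm perturbations of an initial value with distribution $\nu_{z_0}$. We know of no earlier example of a norm-bounded solution of \eqref{eq:SDE} whose distribution fails to converge.

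The construction starts from the kernel $\sigma(x,y)=|x-y|$, which lies exactly on the threshold. For this kernel and $\alpha(x)=-x$, the right-hand side of \eqref{eq:FP} equals $-\int x\dd\mu_t\int f'\dd\mu_t$. So the noise cancels the drift on \emph{every} centered distribution. We store the state $z$ in the positions of finitely many narrow spectral clusters, and set them in motion by a small perturbation of the kernel.

There are two obstacles. The force $\sigma(x,y)^2/(x-y)$ between clusters is antisymmetric, so every action produces a reaction. Moreover, it is $\sigma$, and not $\sigma^2$, that must be a finite sum of products. We cancel the reactions with mirror images of the clusters and one extra cluster at the origin. We obtain a finite sum by arranging the clusters in three layers that drive each other cyclically.

The idea of realizing prescribed vector fields inside an evolution equation comes from work on parabolic equations \cite{Pol,Vak}; see also \cite{Tao} for the Euler equation. The reduction to functions of one variable in Section~\ref{sub:ridge} is a standard device there and in the theory of recurrent networks \cite{FN}. Periodic distributions for classical McKean--Vlasov equations go back to Scheutzow \cite{Sch}. In those equations the dependence on the distribution is written into the coefficients, whereas in \eqref{eq:FP} it comes only from the free It\^o rule.

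\begin{remark}
The number $l$ depends on $F$, the measures $\nu_z$ have disconnected support, and the attraction is local. We do not know whether convergence can fail when $l=1$. At equality, $\Lambda^2=\lambda$, Theorem~\ref{thm:conv}(i) shows that the evolution is nonexpansive, but we do not decide whether bounded solutions converge. The time change $\theta$ cannot be avoided, since by Theorem~\ref{thm:conv}(i) the distributions of \eqref{eq:OU} separate at an exponential rate of at most $3\varepsilon$.
\end{remark}

\subsection{Organization of the paper}
Section~\ref{sec:pre} states the facts about free stochastic calculus and quantile functions that we use. Theorem~\ref{thm:conv} is proved in Section~\ref{sec:conv}, and Theorem~\ref{thm:univ} in Section~\ref{sec:univ}. Section~\ref{sec:ex} gives examples on both sides of the threshold.

\section{Preliminaries}\label{sec:pre}

We enlarge $(\A,\tau)$ by free products whenever convenient. For $\Xi=\sum a_i\otimes b_i\in\A\otimes\A^{\rm op}$, write $\Xi\#{\rm d}W=\sum a_i\dd W\,b_i$. For a continuous function $s$ of two variables and a self-adjoint $U$, write $s(U)=s(U\otimes1,1\otimes U)$. The noise in \eqref{eq:SDE} is then $\sigma(U_t)\#{\rm d}W_t$.

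Let $A_t$ and $\Xi_t$ be adapted and norm-continuous. The free Burkholder--Gundy inequality \cite[Theorem 3.2.1]{BS98} states that
\begin{equation}\label{eq:BG}
\Big\|\int_0^t\Xi_s\#{\rm d}W_s\Big\|\le2\sqrt2\Big(\int_0^t\|\Xi_s\|^2\dd s\Big)^{1/2},
\end{equation}
where $\|\Xi_s\|$ is the norm in the von Neumann tensor product. By variation of constants, solutions of \eqref{eq:OU} therefore satisfy
\begin{equation}\label{eq:bounded}
\|U_t\|\le e^{-t}\|U_0\|+2\sup_{s\le t}\|\sigma(U_s)\|.
\end{equation}
If $Z_t$ is self-adjoint and ${\rm d}Z_t=A_t\dd t+\Xi_t\#{\rm d}W_t$, then for $f\in C^2(\R)$
\begin{equation}\label{eq:Ito}
\frac{\rm d}{{\rm d}t}\tau(f(Z_t))=\tau(f'(Z_t)A_t)+\frac12(\tau\otimes\tau^{\rm op})\big(\Xi_t^*D_f(Z_t)\Xi_t\big).
\end{equation}
For polynomials this is the trace of the free It\^o formula \cite{BS98}, and the general case follows by $C^2$ approximation; see \cite[Theorem 3.5.3]{Nik}. Equation \eqref{eq:FP} is a special case.

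We use two existence results. First, suppose that the coefficients are locally Lipschitz, $x\alpha(x)\le C(1+x^2)$ and $\sigma(x,y)^2\le C(1+x^2+y^2)$. Then \eqref{eq:SDE} has a unique global, adapted, norm-continuous self-adjoint solution \cite[Theorem 1.4]{WY2}. These growth conditions follow from \ref{A1} and \ref{A2}. Second, the same conclusion holds for an affine kernel and a continuous time-dependent drift $\alpha(t,x)$ that is uniformly Lipschitz in $x$ \cite[Theorem 1.12]{JKN}.

The distribution $\mu_0$ determines the algebra $W^*(U_0,W_s:s\ge0)$, with its generators, up to a trace-preserving isomorphism. Such an isomorphism maps solutions to solutions. Hence $\mu_t=\Phi_t(\mu_0)$ for a map $\Phi_t:\Pc\to\Pc$; this is the weak uniqueness of \cite{WY}. Restarting the equation at time $s$ gives $\Phi_{t+s}=\Phi_t\circ\Phi_s$.

For $\mu\in\Pc$, let $X_\mu:(0,1)\to\R$ be its nondecreasing quantile function. We write $X_U$ when $\mu$ is the distribution of $U$. Then $\Was_p(\mu,\nu)=\|X_\mu-X_\nu\|_{L^p(0,1)}$, and
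\begin{equation}\label{eq:dmax}
\dist(\mu,\nu)=\max\Big\{\int_0^1(X_\mu-X_\nu)_+,\ \int_0^1(X_\mu-X_\nu)_-\Big\}.
\end{equation}
Weyl's monotonicity principle says that $U\le V$ implies $X_U\le X_V$ \cite[Lemma 2.5]{FK}. Consequently $\|X_U-X_V\|_\infty\le\|U-V\|$, and $t\mapsto\mu_t$ is $\Was_\infty$-continuous.

The next lemma is a form of Lidskii's inequality. We include the short proof, which follows Li and Mathias \cite{LM}.

\begin{lemma}\label{lem:Lidskii}
Let $\varphi\in C^2(\R)$ be convex and vanish near $-\infty$. For self-adjoint $U,V\in\A$,
\[
\int_0^1\varphi(X_U-X_V)\le\tau(\varphi(U-V)).
\]
\end{lemma}

\begin{proof}
For $a\in\R$ put $Z=V+a+(U-V-a)_+$. Then $Z\ge U$ and $Z\ge V+a$, so $X_Z\ge\max(X_U,X_V+a)$. Therefore
\[
\int_0^1(X_U-X_V-a)_+\le\int_0^1(X_Z-X_V-a)=\tau\big((U-V-a)_+\big).
\]
Now integrate against $\varphi''(a)\dd a$.
\end{proof}

\section{Convergence below the threshold}\label{sec:conv}

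\subsection{The contraction estimate}

\begin{proof}[Proof of Theorem~\ref{thm:conv}{\rm(i)}]
Write $X_t=X_{\mu_t}$, $Y_t=X_{\nu_t}$ and $\xi_t=X_t-Y_t$. Fix a convex $\varphi\in C^2(\R)$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Put
\[
\varphi_\delta(x)=\delta\varphi(x/\delta),\qquad\Psi(t)=\int_0^1\varphi_\delta(\xi_t),\qquad H_\delta(a,b)=D_{\varphi_\delta}(a,b)(|a|+|b|)^2 .
\]

Fix $t$. Regard $X_t,Y_t$ as elements of $L^\infty(0,1)$, and take a free Brownian motion that is free from this algebra. Let $U_h,V_h$ be the solutions driven by it with $U_0=X_t$ and $V_0=Y_t$. They have distributions $\mu_{t+h}$ and $\nu_{t+h}$. By Lemma~\ref{lem:Lidskii},
\[
\Psi(t+h)\le\tau(\varphi_\delta(U_h-V_h)),
\]
with equality at $h=0$. Apply \eqref{eq:Ito} to $U_h-V_h$ at $h=0$, where all the operators commute. It shows that the upper right derivative of $\Psi$ at $t$ is at most
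\begin{multline*}
\int_0^1\varphi_\delta'(\xi_t)\big(\alpha(X_t)-\alpha(Y_t)\big)\\
+\frac12\iint D_{\varphi_\delta}(\xi_t(u),\xi_t(v))\big(\sigma(X_t(u),X_t(v))-\sigma(Y_t(u),Y_t(v))\big)^2\dd u\dd v .
\end{multline*}
By \ref{A1}, \ref{A2} and the symmetry of $\sigma$, this is at most
\begin{equation}\label{eq:Dini}
-\lambda\int_0^1\xi_t\varphi_\delta'(\xi_t)+\frac{\Lambda^2}2\iint H_\delta(\xi_t(u),\xi_t(v))\dd u\dd v .
\end{equation}
Both $\Psi$ and \eqref{eq:Dini} are continuous in $t$, so the inequality can be integrated in time.

We now let $\delta\to0$. If $D_{\varphi_\delta}(a,b)\ne0$, the segment from $a$ to $b$ meets $[0,\delta]$, and so $|a|+|b|\le|a-b|+2\delta$. This gives the domination
\[
0\le H_\delta(a,b)\le(1+2\|\varphi''\|_\infty)(|a|+|b|).
\]
Moreover, $H_\delta(a,b)$ tends to $|a|+|b|$ if exactly one of $a,b$ is strictly positive, and to $0$ otherwise. Let $P_\pm(t)=\int_0^1(\xi_t)_\pm$ and $P=\max(P_+,P_-)$, and let $p(t)$ be the measure of $\{\xi_t>0\}$. Then
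\[
\frac12\iint H_\delta(\xi_t(u),\xi_t(v))\dd u\dd v\longrightarrow(1-p(t))P_+(t)+p(t)P_-(t)\le P(t).
\]
Dominated convergence yields
\[
P_+(t_2)-P_+(t_1)\le\int_{t_1}^{t_2}\big(-\lambda P_+(s)+\Lambda^2P(s)\big)\dd s,\qquad t_1\le t_2 .
\]
Exchanging the two solutions gives the same inequality for $P_-$. All these functions are continuous, so
\[
e^{\lambda t}P_\pm(t)\le P_\pm(0)+\Lambda^2\int_0^te^{\lambda s}P(s)\dd s .
\]
Take the maximum over the sign and apply Gronwall's inequality. The result follows from \eqref{eq:dmax}.
\end{proof}

\subsection{Norm bounds and the stationary distribution}

The norm bound uses an induction with Catalan numbers, as does the finite-time bound in \cite{WY2}. Here we keep the exact coefficient of the top moment, which makes the bound uniform in time.

\begin{proof}[Proof of Theorem~\ref{thm:conv}{\rm(ii)}]
Put $\kappa=\lambda-\Lambda^2>0$. By part (i), $\dist(\mu_t,\mu_{t+h})\le e^{-\kappa t}\dist(\mu_0,\mu_h)$ for $0\le h\le1$. Summing over unit time steps shows that $\mu_t$ converges in $\Was_1$ to a probability measure $\mu_\infty$.

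Let $M_j(t)=\tau(|U_t|^j)$ and $N_j=\max(1,\sup_tM_j(t))$. We have just shown that $N_1<\infty$, and $N_j$ is nondecreasing in $j$ by Jensen's inequality. For $f(x)=|x|^n$ with $n\ge2$,
\begin{gather*}
\alpha(x)f'(x)\le n\big(-\lambda|x|^n+|\alpha(0)||x|^{n-1}\big),\qquad0\le D_f(x,y)\le n\sum_{j=0}^{n-2}|x|^j|y|^{n-2-j},\\
\sigma(x,y)^2\le\big(|\sigma(0,0)|+\Lambda|x|+\Lambda|y|\big)^2\le\Lambda^2(x^2+y^2)+C(1+|x|)(1+|y|).
\end{gather*}
Insert these bounds in \eqref{eq:FP}. The moment $M_n$ appears with total coefficient $n(\Lambda^2-\lambda)$, and we obtain
\[
\frac1nM_n'\le-\kappa M_n+\kappa A\sum_{j=1}^{n-1}N_jN_{n-j},
\]
where $A\ge1$ does not depend on $n$. Hence $N_n\le\max\big(\|U_0\|^n,A\sum_{j=1}^{n-1}N_jN_{n-j}\big)$. With $b=\max(N_1,\|U_0\|)$, the Catalan recursion gives by induction
\[
N_n\le{\rm Cat}_{n-1}A^{n-1}b^n\le(4Ab)^n .
\]
Thus $\|U_t\|\le4Ab$ for all $t$, and $\mu_\infty\in\Pc$.

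By part (i), $\Phi_s$ is $\dist$-continuous, so $\Phi_s(\mu_\infty)=\lim_t\mu_{t+s}=\mu_\infty$. Part (i) also gives uniqueness and the rate in $\Was_1$. Finally, $\Was_p^p\le(8Ab)^{p-1}\Was_1$ for measures on $[-4Ab,4Ab]$.
\end{proof}

\section{Arbitrary dynamics above the threshold}\label{sec:univ}

\subsection{The shape of a cluster}

For $0<\eta\le\frac1{10}$, consider the two affine kernels
\[
s_0(u,v)=\eta,\qquad s_1(u,v)=\eta\Big(1+\frac{u+v}2\Big).
\]
For $\iota\in\{0,1\}$, the equation ${\rm d}S=-S\dd t+s_\iota(S)\#{\rm d}W$ has a unique stationary distribution $\pi_\iota$, by Theorem~\ref{thm:conv}. The solution with $S_0=0$ has trace zero, and \eqref{eq:bounded} gives $\sup_t\|S_t\|\le2\eta(1+\sup_t\|S_t\|)$. Letting $t\to\infty$, we see that $\pi_\iota$ is centered and supported in $[-3\eta,3\eta]$.

The next lemma shows that these two shapes are stable in $\Was_\infty$.

\begin{lemma}\label{lem:shape}
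Let $\kappa>0$ and $0\le\lambda_0\le\kappa/2$, and let $K\subset[-\frac12,\frac12]$ be a compact interval. Let $R(t,u)$ be continuous on $[0,T]\times\{u\in\mathbb C:|u|<1\}$, holomorphic in $u$, and real for real $u$. Let $(\chi_t)_{t\le T}$ be a weakly continuous family of probability measures, each supported in the interior of $K$. Suppose that it solves \eqref{eq:FP} with drift $-\kappa u+R(t,u)$ and kernel $\sqrt\kappa\,s_\iota$. Then
\[
\sup_{t\le T}e^{\lambda_0t}\Was_\infty(\chi_t,\pi_\iota)\le2\Was_\infty(\chi_0,\pi_\iota)+\frac4\kappa\sup_{t\le T,\,u\in K}e^{\lambda_0t}|R(t,u)|.
\]
\end{lemma}

\begin{proof}
Let $\widetilde R(t,\cdot)$ be the extension of $R(t,\cdot)|_K$ to $\R$ by constants. Solve
\begin{align*}
{\rm d}S&=(-\kappa S+\widetilde R(t,S))\dd t+\sqrt\kappa\,s_\iota(S)\#{\rm d}W,&S_0&=X_{\chi_0},\\
{\rm d}\bar S&=-\kappa\bar S\dd t+\sqrt\kappa\,s_\iota(\bar S)\#{\rm d}W,&\bar S_0&=X_{\pi_\iota},
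\end{align*}
with $W$ free from $L^\infty(0,1)$. By Brownian scaling, $\bar S_t$ has distribution $\pi_\iota$ for all $t$. The difference $\Delta=S-\bar S$ satisfies
\[
\Delta_t=e^{-\kappa t}\Delta_0+\int_0^te^{-\kappa(t-s)}\Big(\widetilde R(s,S_s)\dd s+\frac{\iota\eta\sqrt\kappa}2(\Delta_s\dd W_s+{\rm d}W_s\,\Delta_s)\Big).
\]
Let $\widehat\Delta=\sup_{t\le T}e^{\lambda_0t}\|\Delta_t\|$, and let $\widehat R$ be the last supremum in the statement. By \eqref{eq:BG},
\[
\widehat\Delta\le\|\Delta_0\|+\frac2\kappa\widehat R+2\sqrt2\,\eta\,\widehat\Delta .
\]
Since $2\sqrt2\,\eta\le\frac12$, it only remains to show that the distribution $\widetilde\chi_t$ of $S_t$ equals $\chi_t$.

We use Ovsyannikov's argument. Suppose that $\widetilde\chi_{t_0}=\chi_{t_0}$. By norm continuity, $\widetilde\chi_t$ is supported in $K$ for $t$ slightly larger than $t_0$. For these $t$, subtracting the two Fokker--Planck equations gives
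\begin{equation}\label{eq:diff}
\int f\dd(\chi_t-\widetilde\chi_t)=\int_{t_0}^t\int\mathcal L_sf\dd(\chi_s-\widetilde\chi_s)\dd s,
\end{equation}
where
\[
\mathcal L_sf(u)=(-\kappa u+R(s,u))f'(u)+\frac\kappa2\int s_\iota(u,v)^2D_f(u,v)\,(\chi_s+\widetilde\chi_s)({\rm d}v).
\]
The operator $\mathcal L_s$ preserves holomorphy in the unit disc. Let $\|f\|_r=\max_{|u|=r}|f(u)|$ and $\frac58\le r'<r\le\frac34$. We have $|u-v|\ge\frac18$ for $|u|=r'$ and $v\in K$. The maximum principle and Cauchy's estimate therefore give
\[
\|\mathcal L_sf\|_{r'}\le C\|f'\|_{r'}\le\frac C{r-r'}\|f\|_r .
\]
Iterate \eqref{eq:diff} $N$ times for a polynomial $f$, reducing the radius by $1/(8N)$ at each step. This yields
\[
\Big|\int f\dd(\chi_t-\widetilde\chi_t)\Big|\le2\|f\|_{3/4}\frac{(8CN(t-t_0))^N}{N!},
\]
which tends to $0$ if $8Ce(t-t_0)<1$. So the equality $\widetilde\chi_t=\chi_t$ persists for a short time after $t_0$. It holds at $t=0$, and it holds on a closed set of times. Hence it holds on $[0,T]$.
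\end{proof}

\subsection{Reduction to functions of one variable}\label{sub:ridge}

Fix $F$, $B$ and $\varepsilon$. Powers of linear forms span the space of polynomials. So there are a linear map $L:\R^d\to\R^k$ and polynomial maps $F_j:\R\to\R^d$ such that
\[
F(z)=\sum_{j=1}^kF_j((Lz)_j).
\]
After adding coordinates with $F_j=0$, we may assume that $L$ is injective and that $\sum_j(Lz)_j=0$ for all $z$.

We use $n=6k+1$ clusters, indexed by
\[
\mathcal I=\{0\}\cup\{(i,r,\pm):1\le i\le k,\ r\in\{0,1,2\}\}.
\]
We call $r$ the \emph{layer}. Put $a_0=0$ and $a_{(i,r,\pm)}=\pm(3i+r)$; these are distinct integers. Let $I_p=[a_p-\varepsilon/20,a_p+\varepsilon/20]$ and $J=\bigcup_pI_p$. Choose $\varrho\in(0,\frac14)$ so small that $K=[-2\varrho,2\varrho]$ satisfies
\begin{equation}\label{eq:rho}
K\subset\operatorname{int}I_0,\qquad a_pe^v(1+u)\in\operatorname{int}I_p\quad(p\ne0,\ u,v\in K).
\end{equation}
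Rescaling $L$ and the arguments of the $F_j$, we may assume that $|Lz|_\infty\le\varrho$ on $B$.

Let $\Pi$ be the orthogonal projection onto the range of $L$, let $\Pi^\perp=I-\Pi$, and let $\Gamma=1+2\Lip(F|_B)$. Define
\[
G(c)=L\sum_{j=1}^kF_j(c_j)-2\Gamma\,\Pi^\perp c,\qquad c\in\R^k .
\]
Then $G_i(c)=\sum_jG_{ij}(c_j)$ for some polynomials $G_{ij}$ in one variable, and
\begin{equation}\label{eq:G}
G(Lz)=LF(z),\qquad\Pi^\perp G(c)=-2\Gamma\,\Pi^\perp c,\qquad\Big|\sum_iG_i(c)\Big|\le2\Gamma\sqrt k\,|\Pi^\perp c|.
\end{equation}

For $c\in\R^k$, define $a(c)\in\R^{\mathcal I}$ by $a_0(c)=0$ and $a_p(c)=a_pe^{c_i}$ for $p=(i,r,\pm)$. These vectors span a $k$-dimensional subspace $H$, which is orthogonal to $\mathbf1=(1,\dots,1)$. Let $Q$ be the orthogonal projection onto $H$. For $0<\omega<1$ put
\[
\Omega=\frac{1-\omega}n\mathbf1\mathbf1^{T}+\omega(I-Q),\qquad\kappa_p=\Omega_{pp}\in(0,1].
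\]
The matrix $\Omega$ is symmetric and $\Omega\mathbf1=\mathbf1$. It vanishes on $H$, and $\Omega\ge\omega$ on $H^\perp$.

\begin{notation}
Let $\mathcal O$ be the set of probability measures that give mass $1/n$ to each $I_p$. For $\mu\in\mathcal O$, let $\mu^p=n\mu|_{I_p}$, let $m_p$ be the mean of $\mu^p$, and let $m=(m_p)_{p\in\mathcal I}$.
\end{notation}

Assume from now on that $3\eta\le\varrho$. For $|c|_\infty\le2\varrho$, define $\nu[c]\in\mathcal O$ as follows: $\nu[c]^0=\pi_0$, and for $p\ne0$ the measure $\nu[c]^p$ is the image of $\pi_1$ under $u\mapsto a_p(c)(1+u)$. We set
\[
\nu_z=\nu[Lz],\qquad z\in B .
\]
On $\mathcal O$ we have $\Was_\infty(\mu,\nu)=\max_p\Was_\infty(\mu^p,\nu^p)$. Hence $c\mapsto\nu[c]$ and $z\mapsto\nu_z$ are bi-Lipschitz.

\subsection{The diffusion kernel}

Convolution with a compactly supported probability measure acts on polynomials as a unitriangular map. So there are polynomials $g_{ij}$ with
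\begin{equation}\label{eq:g}
\frac2n\int g_{ij}\big(v+\log(1+u)\big)\,\pi_1({\rm d}u)=G_{ij}(v),\qquad v\in\R .
\end{equation}
We now define the influence $\phi_{pq}:I_q\to\R$ of cluster $q$ on cluster $p$. Put $\phi_{p0}=0$. For $q=(j,r,\pm)$ put
\[
\phi_{pq}(y)=\begin{cases}
g_{ij}(\log(y/a_q))&\text{if $p=(i,r',+)$ or $(i,r',-)$ with $r'\equiv r+1\bmod3$},\\
-2\sum_ig_{ij}(\log(y/a_q))&\text{if $p=0$},\\
0&\text{otherwise}.
\end{cases}
\]
Then $\phi_{pp}=0$, and
\begin{equation}\label{eq:phi}
\sum_p\phi_{pq}=0,\qquad\text{at least one of $\phi_{pq}$ and $\phi_{qp}$ vanishes identically}.
\end{equation}
For $x\in I_p$ and $y\in I_q$, define
\begin{equation}\label{eq:sigma}
\sigma(x,y)=\begin{cases}
|x-y|\big(n\Omega_{pq}+\theta\phi_{pq}(y)+\theta\phi_{qp}(x)\big)^{1/2}&\text{if $p\ne q$},\\[2pt]
\eta\sqrt{n\kappa_p}\,|x+y|/2&\text{if $p=q\ne0$},\\[2pt]
\eta\sqrt{n\kappa_0}&\text{if $p=q=0$}.
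\end{cases}
\end{equation}

\begin{lemma}\label{lem:ext}
One can fix $\omega,\eta>0$ so that, for all sufficiently small $\theta>0$, the function \eqref{eq:sigma} extends from $J^2$ to a kernel on $\R^2$ with the properties listed in Theorem~\ref{thm:univ}.
\end{lemma}

\begin{proof}
Let $I_p^+=[a_p-\varepsilon/10,a_p+\varepsilon/10]$ and $J^+=\bigcup_pI_p^+$. Note that $n\Omega_{pq}\to1$ as $\omega\to0$. So for small parameters, \eqref{eq:sigma} defines a smooth, symmetric, strictly positive function on $(J^+)^2$. On each block $I_p^+\times I_q^+$, the expression inside the absolute value has constant sign. By \eqref{eq:phi}, the square root depends on one variable at most. Thus $\sigma$ is a sum of at most $2n^2$ products of smooth functions on $J^+$.

Let $\sigma_*$ equal $|x-y|$ on the off-diagonal blocks and $0$ on the diagonal ones. If $x,y\in I_q^+$ and $x'\in J^+\setminus I_q^+$, then $|x'-x|\ge\frac45$, and so
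\[
|x'-y|\le|x'-x|+\varepsilon/5\le(1+\varepsilon/4)|x'-x|.
\]
It follows that $\sigma_*$ is $(1+\varepsilon/4)$-Lipschitz in each variable on $J^+$. Taking first $\omega,\eta$ and then $\theta$ small makes $\sigma-\sigma_*$ as small as we like in $C^1$ on each block. Since the blocks are separated, $\sigma$ is then $(1+\varepsilon/2)$-Lipschitz in each variable on $J^+$.

For a smooth $f$ on $J^+$, let $\bar f$ be its continuous extension that is affine on the bounded gaps and constant on the two unbounded ones. Take $\psi\in C_c^\infty(\operatorname{int}J^+)$ with $0\le\psi\le1$ and $\psi=1$ on $J$. Take a smooth probability density $\rho_h$ supported in $[-h,h]$, and set
\[
\mathcal Ef=\psi\bar f+(1-\psi)(\bar f*\rho_h).
\]
The operator $\mathcal E$ is linear and positive, and $\mathcal E1=1$. The function $\mathcal Ef$ is smooth, is constant near $\pm\infty$, and equals $f$ on $J$. Also $\Lip(\mathcal Ef)\le(1+h\|\psi'\|_\infty)\Lip(f)$. For small $h$, the kernel $(\mathcal E\otimes\mathcal E)\sigma$ has all the required properties.
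\end{proof}

From now on $\omega$ and $\eta$ are fixed, and $\mu_t$ is the distribution of a solution of \eqref{eq:OU} with this kernel. Constants denoted by $C$, or implicit in $O(\cdot)$, do not depend on $\theta$, on time, or on the solution.

\subsection{The motion of the clusters}

Suppose that $\mu_t\in\mathcal O$ on a time interval. Apply \eqref{eq:FP} to functions that vanish near all the intervals except $I_p$. It shows that $\mu_t^p$ solves \eqref{eq:FP} with kernel $\sigma/\sqrt n$ and with the time-dependent drift
\[
b_p(x)=-x+\frac1n\sum_{q\ne p}\int\frac{\sigma(x,y)^2}{x-y}\,\mu_t^q({\rm d}y),\qquad x\in I_p .
\]
Insert \eqref{eq:sigma}, and use $\sum_q\Omega_{pq}=1$ and $\sum_q\phi_{qp}=0$. We find
\begin{equation}\label{eq:b}
b_p(x)=-\kappa_p(x-m_p)-(\Omega m)_p+\theta h_px+\theta v_p(x),
\end{equation}
where, for $\mu=\mu_t$,
\[
h_p=\frac1n\sum_q\int\phi_{pq}\dd\mu^q,\qquad v_p(x)=-\frac1n\sum_q\Big(\int y\,\phi_{pq}(y)\,\mu^q({\rm d}y)+m_q\phi_{qp}(x)\Big).
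\]
In particular, with $\bar v_p=\int v_p\dd\mu^p$,
\begin{equation}\label{eq:m}
\dot m_p=-(\Omega m)_p+\theta h_pm_p+\theta\bar v_p .
\end{equation}

We evaluate $h_p$ and $v_p$ at $\mu=\nu[c]$. In $v_p$, the terms with $q=(j,r,+)$ and $q=(j,r,-)$ cancel. The term with $q=0$ vanishes, because $\phi_{p0}=0$ and $m_0=0$. Together with \eqref{eq:g}, this gives
\begin{equation}\label{eq:exact}
v_p\equiv0,\qquad h_{(i,r,\pm)}=G_i(c),\qquad h_0=-6\sum_iG_i(c)\qquad\text{at }\mu=\nu[c].
\end{equation}

\begin{notation}
Let $\mu\in\mathcal O$. Define $c\in\R^k$ by $Qm=a(c)$; thus $e^{c_i}$ is a weighted average of the six positive numbers $m_p/a_p$ with $p=(i,r,\pm)$. Let $\chi^p$ be the image of $\mu^p$ under $x\mapsto x/m_p-1$ if $p\ne0$, and under $x\mapsto x-m_0$ if $p=0$. Put $\iota(p)=1$ for $p\ne0$ and $\iota(0)=0$. We write
\begin{itemize}
\item $E_1=|m-Qm|$ for the error in the positions;
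\item $E_2=\max_p\Was_\infty(\chi^p,\pi_{\iota(p)})$ for the error in the shapes;
\item $E_3=|\Pi^\perp c|$, and $E=E_1+E_2+E_3$;
\item $Z=L^{-1}\Pi c\in\R^d$.
\end{itemize}
\end{notation}

Let $\mathcal K$ be the $\Was_\infty$-closed set of those $\mu\in\mathcal O$ for which
\begin{equation}\label{eq:K}
|c|_\infty\le2\varrho,\qquad E_1+E_2\le\delta_1 .
\end{equation}
By \eqref{eq:rho}, we can fix $\delta_1\in(0,\varrho)$ so small that on $\mathcal K$ we have $m_0+K\subset\operatorname{int}I_0$ and $m_p(1+K)\subset\operatorname{int}I_p$ for $p\ne0$. For $\mu\in\mathcal K$, each $\chi^p$ is supported in the interior of $K$, and so $\mu$ is supported in the interior of $J$. Hence $\mu$ is an interior point of $\mathcal K$ in $(\Pc,\Was_\infty)$ whenever both inequalities in \eqref{eq:K} are strict. We also have
\begin{equation}\label{eq:near}
\Was_\infty(\mu,\nu[c])\le C(E_1+E_2),\qquad\mu\in\mathcal K .
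\end{equation}

\begin{proposition}\label{prop:main}
Let $\theta>0$ be sufficiently small, and put $\lambda_0=\Gamma\theta$. If $\mu_t\in\mathcal K$ for $0\le t\le T$, then on this interval
\[
E(t)\le Ce^{-\lambda_0t}E(0),\qquad|\dot Z-\theta F(Z)|\le C\theta e^{-\lambda_0t}E(0).
\]
\end{proposition}

\begin{proof}
Take $\theta$ so small that $2\lambda_0\le\min(\omega,\min_p\kappa_p)$. Write $\widehat E_j=\sup_{t\le T}e^{\lambda_0t}E_j(t)$. The functions $\phi_{pq}$ are smooth. So by \eqref{eq:near}, the quantities $h_p$ and $v_p$ differ from the values \eqref{eq:exact} by $O(E_1+E_2)$, uniformly on $I_p$.

\emph{Positions.} We have $m=a(c)+O(E_1)$. Therefore \eqref{eq:m} becomes
\[
\dot m=-\Omega m+\theta\,a'(c)G(c)+O\big(\theta(E_1+E_2)\big).
\]
Here $a'(c):\R^k\to H$ is the differential of $a$, whose inverse is bounded for $|c|_\infty\le2\varrho$. Project this equation onto $H^\perp$, where $\Omega\ge\omega$. Variation of constants gives
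\begin{equation}\label{eq:E1}
\widehat E_1\le E_1(0)+C\theta(\widehat E_1+\widehat E_2).
\end{equation}
Projecting onto $H$ instead gives
\begin{equation}\label{eq:c}
\dot c=\theta G(c)+O\big(\theta(E_1+E_2)\big).
\end{equation}
By \eqref{eq:G}, it follows that $\Pi^\perp\dot c=-2\lambda_0\Pi^\perp c+O(\theta(E_1+E_2))$. Since $\theta/\lambda_0\le1$, we get
\begin{equation}\label{eq:E3}
\widehat E_3\le E_3(0)+C(\widehat E_1+\widehat E_2).
\end{equation}

\emph{Shapes.} The means $m_p$ are $C^1$ in time. For $p\ne0$, make the change of variable $x=m_p(1+u)$ in the equation for $\mu^p_t$. The drift becomes $(b_p(x)-(1+u)\dot m_p)/m_p$, and the kernel is divided by $|m_p|$. For $p=0$, the change of variable $x=m_0+u$ gives the drift $b_0(x)-\dot m_0$. By \eqref{eq:sigma}, \eqref{eq:b} and \eqref{eq:m}, the family $\chi_t^p$ solves \eqref{eq:FP} with kernel $\sqrt{\kappa_p}\,s_{\iota(p)}$ and drift $-\kappa_pu+R_p(t,u)$, where
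\[
R_0=\theta h_0u,\qquad R_p=\frac{(\Omega m)_p\,u+\theta v_p(m_p(1+u))-\theta(1+u)\bar v_p}{m_p}\quad(p\ne0).
\]
For $p=0$ we used that $v_0$ is constant in $x$.

Each $R_p$ is a polynomial in $u$ and $\log(1+u)$, with coefficients that are continuous in $t$. So Lemma~\ref{lem:shape} applies. We have $|\Omega m|\le CE_1$ and $|v_p|\le C(E_1+E_2)$. By \eqref{eq:exact} and \eqref{eq:G}, we also have $|h_0|\le CE$. Hence $|R_p|\le C(E_1+\theta E_2+\theta E_3)$ on $K$, and the lemma gives
\begin{equation}\label{eq:E2}
\widehat E_2\le2E_2(0)+C(\widehat E_1+\theta\widehat E_2+\theta\widehat E_3).
\end{equation}

\emph{Conclusion.} Substitute \eqref{eq:E1} and \eqref{eq:E3} into \eqref{eq:E2}, and add \eqref{eq:E1}. This yields
\[
\widehat E_1+\widehat E_2\le CE(0)+C\theta(\widehat E_1+\widehat E_2).
\]
For small $\theta$ the last term is absorbed. Together with \eqref{eq:E3}, this proves the first claim. For the second, apply $L^{-1}\Pi$ to \eqref{eq:c}, and use $c=LZ+O(E_3)$ and $G(LZ)=LF(Z)$.
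\end{proof}

\subsection{Exact solutions and attraction}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Fix $\theta$ small enough for Lemma~\ref{lem:ext} and Proposition~\ref{prop:main}.

(i) At time $0$ we have $E=0$ and $Z=z(0)$. Suppose that $t_1\le T/\theta$ and that $\mu_t\in\mathcal K$ on $[0,t_1]$. Proposition~\ref{prop:main} gives $E=0$ and $\dot Z=\theta F(Z)$ on this interval. So $Z(t)=z(\theta t)$ and $\mu_t=\nu_{z(\theta t)}$ there. In particular $|c|_\infty\le\varrho$, and $\mu_{t_1}$ is an interior point of $\mathcal K$. Since $\mathcal K$ is closed and $t\mapsto\mu_t$ is $\Was_\infty$-continuous, $\mu_t$ remains in $\mathcal K$ up to time $T/\theta$.

(ii) For small $\delta$ we have $\mu_0\in\mathcal K$ and $E(0)+|Z(0)-z_0|\le C\delta$. As long as $\mu_t$ remains in $\mathcal K$, Proposition~\ref{prop:main} gives
\begin{equation}\label{eq:pseudo}
E(t)\le C\delta e^{-\lambda_0t},\qquad\dot Z=\theta F(Z)+w(t),\qquad|w(t)|\le C\theta\delta e^{-\lambda_0t}.
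\end{equation}
If $\delta_0$ is small, then $Z(0)\in\operatorname{int}B$ and $\theta F+w$ points strictly inward on $\partial B$, so $Z$ remains in $B$. Then $|c|_\infty\le\varrho+C\delta<2\varrho$ and $E_1+E_2\le C\delta<\delta_1$. As in part (i), $\mu_t$ never leaves $\mathcal K$, and \eqref{eq:pseudo} holds for all $t\ge0$.

Let $\widetilde F$ be $F$ composed with the nearest-point projection onto $B$. Consider the equation
\[
\zeta(t)=-\int_t^\infty\Big(\theta\widetilde F(Z(s))-\theta\widetilde F(Z(s)-\zeta(s))+w(s)\Big)\dd s
\]
in the space of continuous functions with norm $\sup_{t\ge0}e^{\lambda_0t}|\zeta(t)|$. Its right-hand side is a contraction, with constant at most $\Lip(F|_B)/\Gamma\le\frac12$. So it has a solution with $|\zeta(t)|\le C\delta e^{-\lambda_0t}$.

Define $z$ by $z(\theta t)=Z(t)-\zeta(t)$. Then $\dot z=\widetilde F(z)$, and $z(0)\in\operatorname{int}B$ if $\delta_0$ is small. Hence $z$ remains in $B$ and solves $\dot z=F(z)$. Finally, \eqref{eq:near} gives
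\[
\Was_\infty(\mu_t,\nu_{z(\theta t)})\le C(E(t)+|\zeta(t)|)\le C\delta e^{-\lambda_0t}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsubsection*{Free geometric Brownian motion}
The equation
\[
{\rm d}U_t=aU_t\dd t+U_t\dd W_t+{\rm d}W_t\,U_t
\]
was studied by Kargin \cite{Kar}. Condition \eqref{eq:WY} reads $a<-2$. Here $\lambda=-a$ and $\Lambda=1$, so Theorem~\ref{thm:conv} gives convergence to the point mass at $0$ for all $a<-1$.

Both the range and the rate are optimal. Suppose that $\tau(U_0)=0$ and $U_0\ne0$, and let $M_j=\tau(|U_t|^j)$. Equation \eqref{eq:FP} gives
\[
M_2'=2(a+1)M_2,\qquad M_4'=4(a+1)M_4+8M_2^2 .
\]
So $\|U_t\|_2$ does not tend to $0$ when $a\ge-1$. Moreover, H\"older's inequality gives
\[
M_1\ge M_2^{3/2}M_4^{-1/2}\ge C^{-1}(1+t)^{-1/2}e^{(a+1)t}.
\]
Thus the exponent $\lambda-\Lambda^2$ in Theorem~\ref{thm:conv} cannot be increased.

\subsubsection*{A non-linear drift}
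Let $\alpha(x)=ax+b\sin^3x$ and $\sigma(x,y)=c(x+y)$. Theorem~\ref{thm:conv} applies when $a<-\frac2{\sqrt3}|b|-c^2$. The condition obtained in \cite{WY} is $a<-3|b|-2c^2$.

\subsubsection*{Several stationary distributions}
Apply Theorem~\ref{thm:univ} to $F(z)=z-z^3$ on $B=[-2,2]$. Then \eqref{eq:OU} has the three stationary distributions $\nu_{-1},\nu_0,\nu_1$. Each of $\nu_{\pm1}$ attracts a $\Was_\infty$-neighborhood of itself.

\subsubsection*{A periodic distribution}
Take $F(z)=(1-|z|^2)z+(-z_2,z_1)$ on the disc $\{|z|\le2\}$ in $\R^2$. Then
\[
\mu_t=\nu_{(\cos\theta t,\,\sin\theta t)}
\]
is a nonconstant periodic evolution for \eqref{eq:OU}. By Theorem~\ref{thm:univ}(ii), every solution that starts $\Was_\infty$-close to this orbit approaches a time shift of it exponentially fast. So convergence in distribution fails on a nonempty open subset of $(\Pc,\Was_\infty)$.

\subsubsection*{The Lorenz attractor}
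Take $F(z)=\big(10(z_2-z_1),\ 28z_1-z_2-z_1z_3,\ z_1z_2-\frac83z_3\big)$. Since
\[
\big\langle F(z),z-(0,0,38)\big\rangle=-10z_1^2-z_2^2-\tfrac83z_3(z_3-38),
\]
the field points strictly inward on large spheres centered at $(0,0,38)$. Theorem~\ref{thm:univ} gives a locally attracting family of distributions on which \eqref{eq:OU} is conjugate to the Lorenz flow, up to a constant time change. This family contains a copy of the strange attractor whose existence was proved by Tucker \cite{Tuc}.

\end{document}
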